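# Robustly Learning Halfspaces on the Hypercube: Optimal Sample Complexity and a $\log\log n$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many random examples are needed to learn a halfspace on $\{0,1\}^n$ when an adversary may flip $\rho$ bits of the test point, and the predictor must agree with the target on the perturbed point. Conjunctions and decision lists tolerate $O(\log n)$ flips with polynomially many examples under the uniform distribution. We show that halfspaces do not. At any fixed small error, polynomially many examples suffice if and only if $\rho\le \log_3\log n+O(1)$, and each further flip costs a factor of roughly $n$. For fixed $\rho$ and large $n$, the optimal sample complexity is $\Theta\big((n+\log(1/\delta))/\varepsilon^{3^\rho}\big)$, and the support vector machine attains it. The upper bounds come from a sharp, dimension-free reverse isoperimetric inequality for sets defined by a few halfspaces. We also show that the threshold rises to $\Theta(\log n)$ exactly when the weights are polynomially bounded, and that it falls to a constant for general halfspaces under log-Lipschitz distributions. This settles the robustness threshold of linear classifiers, and gives a negative answer to a question of Gourdeau, Kanade, Kwiatkowska and Worrell.

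## 1 Introduction

We study learning against an adversary who modifies inputs at test time. In the *exact-in-the-ball* model, also called the *error-region* model, the adversary wins by moving the test point to a nearby input on which the predictor disagrees with the target (Diochnos, Mahloujifar and Mahmoody, 2018; Gourdeau, Kanade, Kwiatkowska and Worrell, 2021). The model is meant for situations in which a perturbation may change the true label.

On the Boolean hypercube, the strength of the adversary is the number of bits it may flip. The largest budget at which a class can be learned from polynomially many examples is its *robustness threshold*. The threshold is $\Theta(\log n)$ for conjunctions and decision lists, but it has remained open for halfspaces (see Gourdeau, 2023). Gourdeau et al. (2021, 2022a) also asked whether efficient PAC learning always yields robustness to $\log n$ flips under the uniform distribution. This paper answers both questions:

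> *How many bit flips can a sample-efficient learner of halfspaces withstand?*
>
> *Does efficient PAC learnability imply robustness to $\log n$ flips under the uniform distribution?*

**Problem setup.** For $x\in\{0,1\}^n$ and $S\subseteq[n]$, let $x\oplus S$ be $x$ with the coordinates in $S$ flipped. The $\rho$-neighborhood of a set $A\subseteq\{0,1\}^n$ is
$$A^{+\rho}=\{x:\ x\oplus S\in A\text{ for some } |S|\le\rho\}.$$
Given a distribution $\mathcal D$ on $\{0,1\}^n$, the *robust risk* of a predictor $h$ against a target $f$ is
$$d_\rho(f,h)=\mathcal D\big(\{f\ne h\}^{+\rho}\big).$$
It is nondecreasing in $\rho$ and, by a union bound, satisfies the triangle inequality.

A learner receives independent examples $(x,f(x))$ with $x\sim\mathcal D$. The *sample complexity* $\mathcal M^{\mathcal D}_{\varepsilon,\delta}(\mathcal C,\rho)$ is the least number of examples with which some learner, for every $f\in\mathcal C$, outputs $h$ satisfying $d_\rho(f,h)\le\varepsilon$ with probability at least $1-\delta$. The learner may be randomized and improper, and may know $\mathcal D$. We omit $\mathcal D$ when it is the uniform distribution $\mu$, and we omit $\delta$ when $\delta=1/4$.

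Let $\mathcal H_n$ be the class of halfspaces $x\mapsto\mathbf 1[w\cdot x\ge\theta]$. Let $\mathcal H_{n,W}$ be the subclass with integer weights $|w_i|\le W$, and put $\mathcal H_{n,\infty}=\mathcal H_n$. We write $V_r=\sum_{i\le r}\binom ni$. Logarithms are to base $2$ unless indicated, and $c,C$ denote positive absolute constants that may change from line to line.

**Related work and gaps.** A different robust loss asks the predictor to output the *original* label on every perturbation. For that loss, every VC class is learnable (Montasser, Hanneke and Srebro, 2019), even at the ordinary PAC rate (Montasser, 2026; Hanneke and Shaeiri, 2026). Those results do not apply here, because an example does not tell the learner what to predict on its perturbations.

In the exact-in-the-ball model, only trivial classes can be learned under all distributions, even against one flip (Gourdeau et al., 2021). Work has therefore focused on the uniform distribution and on *log-Lipschitz* distributions, under which neighboring points have comparable probabilities. For these, Gourdeau et al. (2021, 2022a) learn conjunctions and $k$-decision lists against $O(\log n)$ flips from polynomially many examples. They also prove a lower bound of $2^{\Omega(\rho)}$ for every class containing the monotone conjunctions. Diochnos, Mahloujifar and Mahmoody (2019) derive lower bounds for much larger budgets from concentration of measure. Gourdeau et al. (2022b) learn halfspaces robustly, under weight or margin assumptions, using an oracle that supplies adversarial counterexamples.

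To our knowledge, the best bounds on the cost of robustness for halfspaces learned from random examples were this $2^{\Omega(\rho)}$ lower bound and the upper bound $O(nV_\rho/\varepsilon)$ given by a union bound. At $\rho=\log n$, the first is polynomial and the second is $n^{\Theta(\log n)}$. The following two examples indicate where the gap comes from.

**Example 1.** The conjunction $x_1\wedge\dots\wedge x_\rho$ differs from the constant $0$ on a set of measure $2^{-\rho}$, and every point is within $\rho$ flips of that set. This is the mechanism of the known lower bound. Each flip gains the adversary a constant factor.

**Example 2.** Consider the weights $w_i=i^{-1/2}$. The form $w\cdot x$ has variance only $O(\log n)$, and the weights of size about $u$ are spaced about $u^3$ apart. Heuristically, one well-chosen flip reduces the distance from $w\cdot x$ to the threshold from $u$ to $u^3$. So $\rho$ flips should reach a slab whose width is *doubly* exponentially small in $\rho$.

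**Our contributions.** We make Example 2 rigorous, and prove that no pair of halfspaces is substantially worse.

In Section 2, we construct very thin slices of the cube that have large neighborhoods (Theorem 3), and show how such slices give lower bounds for every learner. In Section 3, we prove the converse (Theorem 4): if $A$ is the disagreement set of two halfspaces, then in every dimension
$$\mu(A^{+\rho})\le 46\,\mu(A)^{1/3^\rho}. \tag{1}$$
The slices show that (1) is sharp up to the constant $46$, for every $\rho$.

In Section 4, we deduce the sample complexity. In high dimension it is $(n+\log(1/\delta))\cdot\Theta(1/\varepsilon)^{3^\rho}$ (Theorem 8). At fixed small $\varepsilon$, the first $\log_3\log n$ flips together cost a polynomial factor, and each later flip costs $n^{1-o(1)}$ as long as $\rho=n^{o(1)}$ (Theorem 9). In particular, $\log n$ flips require $n^{(1-o(1))\log n}$ examples. Since halfspaces are efficiently and properly PAC learnable, the answer to the second question above is no.

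In Section 5, we characterize the budgets $\rho$ and weight bounds $W$ for which $\mathcal H_{n,W}$ has polynomial sample complexity (Theorem 11). For polynomial weights, the Perceptron tolerates $O(\log n)$ flips in polynomial time. In Section 6, we show that under log-Lipschitz distributions the union bound is essentially tight: the worst-case sample complexity is $\Theta(n^{\rho+1}/\varepsilon)$ for fixed $\rho$ (Theorem 13).

## 2 Thin slices obstruct robust learning

A *slice* is a set $Z=\{x:L(x)=t\}$, where $L$ is a linear form with integer coefficients and $t$ is an integer. It is the disagreement set of the halfspaces $\mathbf 1[L\ge t]$ and $\mathbf 1[L\ge t+1]$. We look for slices that a sample rarely hits but that the adversary often reaches.

### 2.1 From slices to lower bounds

We start with the standard two-point argument, which was used in this model by Gourdeau et al. (2021) and Diochnos et al. (2019).

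**Lemma 1.** *Suppose $f,g\in\mathcal C$ satisfy $d_\rho(f,g)>2\varepsilon$ and $\mathcal D(f\ne g)\le p\le1/2$. Then for $\delta\le1/4$,*
$$\mathcal M^{\mathcal D}_{\varepsilon,\delta}(\mathcal C,\rho)\ge \frac{\log(1/\delta)}{4p}.$$

*Proof.* With probability at least $(1-p)^N\ge4^{-pN}$, the two targets label a sample of size $N$ identically. No output is $\varepsilon$-close to both, so $2\delta\ge4^{-pN}$. Hence $2pN\ge\log(1/\delta)-1\ge\frac12\log(1/\delta)$. ∎

We gain a further factor of $n$ by hiding an unknown halfspace inside the slice. The proof is in Appendix A.

**Lemma 2.** *Let $1\le m\le n/2$, let $\nu$ be a distribution on $\{0,1\}^m$, and let $\mathcal D$ be the product of $\nu$ and the uniform distribution on $\{0,1\}^{n-m}$. Suppose a slice $Z=\{L=t\}\subseteq\{0,1\}^m$ satisfies $\nu(Z)\le p\le1/2$ and $\nu(Z^{+\rho})>16\varepsilon$. Then for $\delta\le1/4$,*
$$\mathcal M^{\mathcal D}_{\varepsilon,\delta}(\mathcal H_n,\rho)\ge\frac{n+\log(1/\delta)}{36\,p}.$$
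*If the coefficients of $L$ have magnitude at most $W$, the same bound holds for $\mathcal H_{n,nW}$.*

### 2.2 Slices with large neighborhoods

Fix integers $B_1,\dots,B_\rho\ge2$. Put $R=B_1\cdots B_\rho$ and $u_j=B_{j+1}\cdots B_\rho$, so that $u_0=R$ and $u_\rho=1$. Every $u\in\{0,\dots,R-1\}$ has a mixed-radix expansion $u=\sum_{j=1}^\rho a_ju_j$ with $0\le a_j<B_j$.

The *digit form* $L_0$ is defined as follows. For each $j\in[\rho]$ and each $a\in\{1,\dots,B_j-1\}$, it has a group of $j+1$ coordinates, each with coefficient $au_j$. All of its coefficients are smaller than $R$.

Say that $u$ is *available* at $x$ if, for every $j$ with $a_j\neq0$, some coordinate of $x$ in the group $(j,a_j)$ equals $0$. In that case the adversary can increase $L_0(x)$ by exactly $u$ using at most $\rho$ flips. For each fixed $u$,
$$\Pr_{x\sim\mu}[u\text{ is available at }x]\ge1-\sum_{j\ge1}2^{-j-1}=\frac12. \tag{2}$$

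The next theorem rests on the fact that the radices can grow cubically while the variance of $L_0$ stays comparable to that of its first level.

**Theorem 3.** *Let $\rho\ge1$, and let $B_1,\dots,B_\rho\ge2$ be integers with $B_{j+1}\le B_j^3/4$ for all $j<\rho$. Put $H=R\sqrt{B_1}$. There is a slice $Z$ on at most $5\rho^2\max_jB_j$ coordinates, with coefficients in $[1,8H]$, such that*
$$\mu(Z)\le\frac1{8H}\qquad\text{and}\qquad\mu(Z^{+\rho})\ge\frac1{40\sqrt{B_1}}.$$

*Proof.* We first bound the variance of $L_0$. Let $v_j=u_j^2B_j^3=u_{j-1}^2B_j$. Then $v_1=H^2$ and $v_{j+1}=u_j^2B_{j+1}\le v_j/4$. Therefore
$$\operatorname{Var}(L_0)=\frac14\sum_{j=1}^\rho(j+1)u_j^2\sum_{a=1}^{B_j-1}a^2\le\frac1{12}\sum_{j=1}^\rho(j+1)v_j\le\frac{H^2}{12}\sum_{j\ge1}\frac{j+1}{4^{j-1}}=\frac{7H^2}{27}.$$
By Chebyshev's inequality,
$$\Pr\big[|L_0-\mathbb EL_0|>2H\big]<\frac1{10}. \tag{3}$$

Choose the integer $b$ with $8H\le2^b<16H$. Add $b$ new coordinates with coefficients $1,2,\dots,2^{b-1}$. Their contribution $U$ is uniform on $\{0,\dots,2^b-1\}$ and independent of the old coordinates. Define
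$$L=L_0+U,\qquad t=\lfloor\mathbb EL_0\rfloor+2^{b-1},\qquad Z=\{L=t\}.$$
Conditioning on the old coordinates gives $\mu(Z)\le2^{-b}\le1/(8H)$.

Now fix $u\in\{0,\dots,R-1\}$. By (2) and (3), with probability at least $2/5$ over the old coordinates, $u$ is available and $|L_0-\mathbb EL_0|\le2H$. On this event,
$$0\le2^{b-1}-2H-R\le t-L_0-u\le2^{b-1}+2H<2^b.$$
So $L=t-u$ has conditional probability exactly $2^{-b}$, and when it occurs the point lies in $Z^{+\rho}$. The events $\{L=t-u\}$ are disjoint for different $u$. Hence
$$\mu(Z^{+\rho})\ge\frac25\,R\,2^{-b}\ge\frac1{40\sqrt{B_1}}.$$

Finally, $b<4+\frac32\sum_j\log B_j\le3\sum_jB_j$. The number of coordinates is thus at most $\sum_j(j+4)B_j\le5\rho^2\max_jB_j$. ∎

For an integer $\beta\ge2$, the radices $B_j=2\beta^{2\cdot3^{j-1}}$ satisfy $B_{j+1}=B_j^3/4$. They give
$$H=2^{\rho+1/2}\beta^{3^\rho},\qquad\mu(Z)\le\beta^{-3^\rho},\qquad\mu(Z^{+\rho})\ge\frac1{57\beta}. \tag{4}$$
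This is the sharpness of (1) claimed in the introduction.

## 3 A reverse isoperimetric inequality

Isoperimetric inequalities bound the measure of a neighborhood from below. We need a bound from above, for sets described by few halfspaces.

Put $\Lambda_r=e^{4r}V_r$. Then $\Lambda_0=1$, and $\Lambda_r\le(e^5n/r)^r\le Cn^r$ for $1\le r\le n$.

**Theorem 4.** *Suppose membership in $A\subseteq\{0,1\}^n$ is determined by the values of $s$ halfspaces $f_1,\dots,f_s$. Then for all integers $k,r\ge0$,*
$$\mu\big(A^{+(k+r)}\big)\le16\,s^{3/2}\,\big(\Lambda_r\,\mu(A)\big)^{1/3^k}.$$

Inequality (1) is the case $s=2$, $r=0$. The proof splits the flipped coordinates into a heavy part and a light part. There are few possible heavy parts, and the light part rarely changes any of the halfspaces. The place of the split depends on the flipped set.

### 3.1 Background: the Littlewood–Offord inequality

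We use the following theorem of Erdős (1945). If at least $K\ge1$ entries of $w\in\mathbb R^n$ have magnitude at least $\omega>0$, then for every half-open interval $I$ of length $\omega$,
$$\Pr_{x\sim\mu}[w\cdot x\in I]\le2^{-K}\binom K{\lfloor K/2\rfloor}\le\frac1{\sqrt K}. \tag{5}$$
Sorting the weights of a halfspace and controlling the small ones by anti-concentration is a standard technique (Servedio, 2007; Diakonikolas and Servedio, 2009).

A single cutoff is not enough here. If the $K$ largest weights are declared heavy, then (5) gains a factor of $\sqrt K$, but a union bound over the heavy flips loses about $K^\rho$. We therefore use a sequence of cutoffs.

### 3.2 Heavy and light flips

Renumber the coordinates as follows. The halfspaces $f_1,\dots,f_s$ take turns, and each picks an unnumbered coordinate on which its own weight has the largest magnitude. Coordinates are numbered in the order in which they are picked.

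Each halfspace makes at least $\lfloor(t-1)/s\rfloor$ picks before coordinate $t$ is picked. Counting $t$ itself, the weight vector $w$ of each $f_a$ satisfies
$$\big|\{i:|w_i|\ge|w_t|\}\big|\ge t/s\qquad\text{for every }t\in[n]. \tag{6}$$

For $\kappa>0$, call a set $T=\{t_1<t_2<\cdots\}\subseteq[n]$ *$\kappa$-light* if $t_\ell>\kappa\ell^4$ for every $\ell\le|T|$. The empty set is light. Let
$$E(\kappa)=\{y:\ f_a(y)\ne f_a(y\oplus T)\text{ for some }a\in[s]\text{ and some $\kappa$-light }T\}.$$

**Lemma 5** (Light flips rarely matter). *For every $\kappa>0$, we have $\mu(E(\kappa))\le\frac72s^{3/2}/\sqrt\kappa$.*

*Proof.* Fix one of the halfspaces, $f_a=\mathbf 1[w\cdot x\ge\theta]$. Let $\omega_\ell=\max\{|w_t|:t>\kappa\ell^4\}$, with $\omega_\ell=0$ if there is no such $t$, and let $\Delta=\sum_{\ell\ge1}\omega_\ell$.

Flipping a $\kappa$-light set changes $w\cdot y$ by at most $\Delta$. So it can change $f_a(y)$ only if $w\cdot y\in[\theta-\Delta,\theta+\Delta)$. This interval is a union of half-open intervals, two of length $\omega_\ell$ for each $\ell$ with $\omega_\ell>0$.

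By (6), for each such $\ell$ there are at least $\kappa\ell^4/s$ weights of magnitude at least $\omega_\ell$. By (5), the whole interval has probability at most
$$2\sum_{\ell\ge1}\sqrt{\frac s{\kappa\ell^4}}=\frac{\pi^2}3\sqrt{\frac s\kappa}.$$
Summing over the $s$ halfspaces proves the lemma. ∎

We now choose the cutoffs. Given a real number $\beta\ge4$, define for $j\ge0$
$$b_j=\beta^{3^j},\qquad\kappa_j=b_j^2/4,\qquad N_j=2^{-j}b_j/\beta.$$

**Lemma 6** (Few heavy parts). *Let $k\ge1$ and $r\ge0$. There are families $\mathcal F_0,\dots,\mathcal F_{k-1},\mathcal G$ of subsets of $[n]$, with $|\mathcal F_j|\le N_j$ and $|\mathcal G|\le\Lambda_rN_k$, such that every $S\subseteq[n]$ with $|S|\le k+r$ satisfies one of the following:*

1. *$S\in\mathcal G$.*
2. *For some $j<k$, $S$ is the disjoint union of a set in $\mathcal F_j$ and a $\kappa_j$-light set.*

*Proof.* We first show that for all $j\ge0$ and $\ell\ge1$,
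$$N_j\,(\kappa_j\ell^4)^\ell\le2^{-\ell}N_{j+\ell}. \tag{7}$$
Substituting the definitions, (7) is equivalent to $\ell^{4\ell}\le b_j^{\,3^\ell-1-2\ell}$. The binomial theorem gives $3^\ell\ge1+2\ell+2\ell(\ell-1)$. Since $b_j\ge4$ and $4^{\ell-1}\ge\ell^2$, we get
$$b_j^{\,3^\ell-1-2\ell}\ge(4^{\ell-1})^{2\ell}\ge\ell^{4\ell},$$
as required.

Let $\mathcal F_0=\{\emptyset\}$. For $j\ge1$, let $\mathcal F_j$ consist of all sets $P\cup Q$ where, for some $1\le\ell\le j$, we have $P\in\mathcal F_{j-\ell}$ and $Q$ is a set of $\ell$ coordinates, each at most $\kappa_{j-\ell}\ell^4$. Since $N_0=1$, induction and (7) give
$$|\mathcal F_j|\le\sum_{\ell=1}^jN_{j-\ell}(\kappa_{j-\ell}\ell^4)^\ell\le N_j.$$

Let $\mathcal G$ consist of all sets $P\cup Q\cup Q'$ where, for some $0\le j<k$:

- $P\in\mathcal F_j$;
- $Q$ is a set of $k-j$ coordinates, each at most $\kappa_j(k-j+r)^4$;
- $|Q'|\le r$.

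Using $(1+r/(k-j))^{4(k-j)}\le e^{4r}$ and then (7),
$$|\mathcal G|\le e^{4r}V_r\sum_{j<k}N_j\big(\kappa_j(k-j)^4\big)^{k-j}\le\Lambda_rN_k.$$

Now let $S=\{i_1<\dots<i_p\}$ with $p\le k+r$, and write $S_j=\{i_1,\dots,i_j\}$. Let $j$ be the largest index with $j\le\min\{p,k-1\}$ and $S_j\in\mathcal F_j$. It exists because $S_0\in\mathcal F_0$. If $S\setminus S_j$ is $\kappa_j$-light, then alternative 2 holds.

Otherwise, $i_{j+\ell}\le\kappa_j\ell^4$ for some $1\le\ell\le p-j$. Then $S_{j+\ell}\in\mathcal F_{j+\ell}$, so the maximality of $j$ forces $j+\ell\ge k$. Also $\ell\le k-j+r$. Hence $i_{j+1},\dots,i_k$ are all at most $\kappa_j(k-j+r)^4$. At most $r$ elements of $S$ follow them, so $S\in\mathcal G$. ∎

*Proof of Theorem 4.* If $A$ is empty there is nothing to prove, and for $k=0$ the claim follows from a union bound. Otherwise, put $\beta=(\Lambda_r\mu(A))^{-1/3^k}$, so that $b_k\Lambda_r\mu(A)=1$. We must show that $\mu(A^{+(k+r)})\le16s^{3/2}/\beta$. This is trivial when $\beta<4$, so assume $\beta\ge4$.

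Suppose $x\oplus S\in A$ with $|S|\le k+r$, and apply Lemma 6. In alternative 2, write $S=P\cup T$ with $P\in\mathcal F_j$ and $T$ light, and put $y=x\oplus P$. Then $y\oplus T\in A$. If $y\notin A$, some $f_a$ takes different values at $y$ and $y\oplus T$, so $y\in E(\kappa_j)$.

Thus either $x\oplus S\in A$ for some $S\in\mathcal G$, or $x\oplus P\in A\cup E(\kappa_j)$ for some $j<k$ and $P\in\mathcal F_j$. Flipping a fixed set preserves $\mu$, and Lemma 5 gives $\mu(E(\kappa_j))\le7s^{3/2}/b_j$. Therefore
$$
\begin{aligned}
\mu\big(A^{+(k+r)}\big)&\le\Big(\Lambda_rN_k+\sum_{j<k}N_j\Big)\mu(A)+\sum_{j<k}N_j\,\frac{7s^{3/2}}{b_j}\\
&\le\frac{2\Lambda_rb_k\,\mu(A)}\beta+\frac{14s^{3/2}}\beta\ \le\ \frac{16s^{3/2}}\beta.\qquad∎
\end{aligned}
$$

### 3.3 From neighborhoods to learners

Bousquet, Hanneke, Moran and Zhivotovskiy (2020) proved the following guarantee for the hard-margin support vector machine (SVM). For every target halfspace and every distribution on $\mathbb R^n$, given $C(n+\log(1/\delta))/\eta$ examples, it returns a halfspace of ordinary error at most $\eta$ with probability at least $1-\delta$.

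**Corollary 7.** *Let $\rho=k+r$ with $k,r\ge0$. Under the uniform distribution, the SVM has robust risk at most $\varepsilon$ with probability at least $1-\delta$, given*
$$C\,\big(n+\log(1/\delta)\big)\,\Lambda_r\,(46/\varepsilon)^{3^k}$$
*examples.*

*Proof.* Take $\eta=(\varepsilon/46)^{3^k}/\Lambda_r$. Apply Theorem 4 with $s=2$ to the disagreement set of the target and the output, noting that $16\cdot2^{3/2}<46$. ∎

## 4 Sample complexity bounds and the robustness threshold

We now combine Sections 2 and 3. When the dimension is large enough to contain the whole construction (4), the two sides match.

**Theorem 8** (High dimension). *Let $\rho\ge1$, $\varepsilon\le1/2000$, $\delta\le1/4$ and $n\ge\varepsilon^{-3^\rho}$. Then*
$$\Big(n+\log\frac1\delta\Big)\Big(\frac c\varepsilon\Big)^{3^\rho}\le\mathcal M_{\varepsilon,\delta}(\mathcal H_n,\rho)\le\Big(n+\log\frac1\delta\Big)\Big(\frac C\varepsilon\Big)^{3^\rho}.$$
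*The upper bound holds for every $n$.*

*Proof.* The upper bound is Corollary 7 with $r=0$.

For the lower bound, put $\beta=\lfloor1/(1000\varepsilon)\rfloor$. Then
$$\beta\ge2,\qquad\frac1{2000\varepsilon}\le\beta\le\frac1{1000\varepsilon},\qquad\frac1{57\beta}>16\varepsilon. \tag{8}$$
The slice in (4) uses $m$ coordinates, where
$$2m\le20\rho^2\beta^{2\cdot3^{\rho-1}}\le(1000\beta)^{3^\rho}\le n.$$
By (4) and (8), Lemma 2 applies with $p=\beta^{-3^\rho}$. ∎

For larger budgets, the radices must stop growing once they are comparable to $n$. For $1/n\le\varepsilon\le1/2000$, define the *critical budget*
$$\rho^*=\rho^*(n,\varepsilon)=\left\lfloor\log_3\frac{\log n}{\log(1/\varepsilon)}\right\rfloor,\qquad\text{so that}\qquad\varepsilon^{-3^{\rho^*}}\le n<\varepsilon^{-3^{\rho^*+1}}.$$

**Theorem 9** (Quantitative characterization). *Let $1/n\le\varepsilon\le1/2000$ and $1\le\rho\le\sqrt{n/20}$, and put $r=\max\{\rho-\rho^*,0\}$. Then*
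$$c\,\Big(\frac n{20\rho^2}\Big)^{r-2}\le\mathcal M_\varepsilon(\mathcal H_n,\rho)\le C\,n^{r+3}.$$
*The upper bound holds for all $\rho\le n$. The lower bound also holds for $\mathcal H_{n,W}$ whenever $W\ge n^{r+2}$.*

*Proof.* For the upper bound, apply Corollary 7 with $k=\min\{\rho,\rho^*\}$. We have $(46/\varepsilon)^{3^k}\le\varepsilon^{-2\cdot3^k}\le n^2$ and $\Lambda_r\le Cn^r$.

For the lower bound, take $\beta$ as in (8), and put
$$B=\Big\lfloor\frac n{10\rho^2}\Big\rfloor,\qquad B_j=\min\big\{2\beta^{2\cdot3^{j-1}},\,B\big\}.$$
Then $B\ge2$ and $B\ge n/(20\rho^2)\ge1$. The condition $B_{j+1}\le B_j^3/4$ holds whichever term attains the minimum in $B_j$, since $B\le B^3/4$. Theorem 3 gives a slice on at most $5\rho^2B\le n/2$ coordinates, with
$$\mu(Z)\le\frac1{8R}\qquad\text{and}\qquad\mu(Z^{+\rho})\ge\frac1{57\beta}>16\varepsilon.$$
By Lemma 2, the sample complexity is at least $cnR$.

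By (8), $1/\varepsilon\le2000\beta\le\beta^{12}$. So for $j\ge\rho^*+4$,
$$\beta^{2\cdot3^{j-1}}\ge\beta^{18\cdot3^{\rho^*+1}}\ge\varepsilon^{-3^{\rho^*+1}}>n,$$
and hence $B_j=B$. It follows that $R\ge B^{\max\{r-3,0\}}$, which gives $nR\ge(n/(20\rho^2))^{r-2}$.

It remains to bound the weights. Use $B_j\le2\beta^{2\cdot3^{j-1}}$ for $j\le\rho^*$, and $B_j\le n$ for the other $r$ levels. Together with $\sqrt{B_1}\le\sqrt2\beta$, this gives
$$8H\le12\cdot2^{\rho^*}\beta^{3^{\rho^*}}n^r\le(1000\beta)^{3^{\rho^*}}n^r\le n^{r+1}.$$
The last claim now follows from the last sentence of Lemma 2. ∎

**Corollary 10** (Robustness threshold). *Let $1\le\rho=\rho(n)\le n$. Under the uniform distribution:*

1. *For fixed $\varepsilon\le1/2000$, $\mathcal M_\varepsilon(\mathcal H_n,\rho)$ is polynomially bounded in $n$ if and only if $\rho\le\log_3\log n+O(1)$.*
2. *For fixed $\varepsilon\le1/2000$, $\mathcal M_\varepsilon(\mathcal H_n,\lfloor\log n\rfloor)=n^{(1-o(1))\log n}$.*
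3. *$\mathcal M_\varepsilon(\mathcal H_n,\rho)$ is bounded by a single polynomial in $n$ and $1/\varepsilon$ if and only if $\rho=O(1)$.*

*Proof.* For fixed $\varepsilon$ we have $\rho^*=\log_3\log n+O(1)$. Theorem 9 then gives part 2 and the "if" direction of part 1.

Suppose $\rho-\rho^*$ is not bounded above. For each integer $r\ge1$ there are infinitely many $n$ with $\rho\ge\rho^*+r$. For these $n$, monotonicity in $\rho$ and Theorem 9 at budget $\rho^*+r$ give the lower bound $n^{r-2-o(1)}$. This proves part 1.

The same argument with $\varepsilon=1/n$, where $\rho^*=0$, proves the "only if" direction of part 3. The "if" direction is Corollary 7 with $k=0$. ∎

Part 3 uses the notion of efficiency of Gourdeau et al. (2021), which asks for polynomial dependence on $1/\varepsilon$ as well. Parts 1 and 2 show that the failure at $\log n$ flips is not caused by asking for very small error.

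## 5 Bounded weights and a characterization

The hard halfspaces in Theorem 9 have weights of order $n^r$. We now show that large weights are necessary for this behavior, and obtain a complete criterion for polynomial sample complexity.

### 5.1 A criterion for polynomial sample complexity

**Theorem 11** (Qualitative characterization). *Fix $\varepsilon\le1/2000$, and let $1\le\rho(n)\le n$ and $1\le W(n)\le\infty$. Then $\mathcal M_\varepsilon(\mathcal H_{n,W},\rho)$ is polynomially bounded in $n$ if and only if*
$$\Gamma(n)=\min\left\{\rho-\log_3\log n,\ \ \frac{\rho+\log W}{\log n}\right\}$$
*is bounded above. When it is, there is a polynomial-time learner.*

The missing ingredient is an upper bound in terms of $W$. It relies on the DNF compression theorem of Lovett, Wu and Zhang (2021). For every DNF of width at most $\rho\ge1$ and every $\gamma\in(0,1)$, one can keep $\big(2+\rho^{-1}\log(1/\gamma)\big)^{O(\rho)}$ of its terms and delete the rest, changing the function on a set of $\mu$-measure at most $\gamma$. This number of terms is at most $(2^\rho/\gamma)^C$.

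**Lemma 12.** *Let $\rho\ge1$ and $1\le W<\infty$.*

1. *If $f,g\in\mathcal H_{n,W}$ and $\mu(f\ne g)\le\big(\varepsilon/(2^\rho nW)\big)^C$, then $d_\rho(f,g)\le\varepsilon$ under $\mu$.*
2. *Under $\mu$, the Perceptron learns $\mathcal H_{n,W}$ to robust risk $\varepsilon$, with probability at least $1-\delta$, using time and examples polynomial in $2^\rho$, $n$, $W$, $1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* Let $w,v$ be the weight vectors of $f,g$. The map $\phi(x)=(w\cdot x,v\cdot x)$ takes at most $K=(nW+1)^2$ values. The disagreement set is $A=\phi^{-1}(Q)$, where $Q\subseteq\mathbb Z^2$ is the set of pairs on which the two threshold tests differ.

For each value $q$ of $\phi$, define a DNF $\Phi_q$. It contains the term "$x_S=a$" for each $S$ with $|S|\le\rho$ and each $a\in\{0,1\}^S$ such that
$$q+\sum_{i\in S}(1-2a_i)(w_i,v_i)\in Q.$$
If $\phi(x)=q$ and $x_S=a$, the left side equals $\phi(x\oplus S)$. This has two consequences:

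- On the fiber $\phi^{-1}(q)$, the formula $\Phi_q$ is the indicator of $A^{+\rho}$.
- The points of the fiber that satisfy any one term have measure at most $\mu(A)$, because flipping $S$ maps them injectively into $A$.

Compress each $\Phi_q$ with $\gamma=\varepsilon/(2K)$, and sum over the fibers. This gives
$$\mu(A^{+\rho})\le\frac\varepsilon2+K\Big(\frac{2^{\rho+1}K}\varepsilon\Big)^C\mu(A),$$
which proves part 1 after enlarging $C$.

For part 2, we may take the threshold $\theta$ of the target to be an integer with $|\theta|\le nW+1$. The vector $(w,\frac12-\theta)$ has norm $O(nW)$. Its inner product with each $(x,1)$ has the correct sign and magnitude at least $1/2$.

By the Perceptron bound (Novikoff, 1962), cycling through the sample produces a consistent halfspace after $O(n^3W^2)$ updates. Its weights are therefore integers of magnitude $O(n^3W^2)$. Given $O\big((n\log(1/\eta)+\log(1/\delta))/\eta\big)$ examples, with probability at least $1-\delta$ every consistent halfspace has ordinary error at most $\eta$ (Blumer et al., 1989). Now apply part 1 with $O(n^3W^2)$ in place of $W$. ∎

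*Proof of Theorem 11.* Suppose $\Gamma$ is bounded above. For each large $n$, either the SVM (Theorem 9) or the Perceptron (Lemma 12) succeeds, within a polynomial bound that depends only on $\varepsilon$ and $\sup\Gamma$.

Suppose $\Gamma$ is not bounded above, and fix an integer $r\ge1$. Then there are infinitely many $n$ for which $\rho\ge\rho^*+r$ and, in addition, $\rho\ge r\log n$ or $W\ge n^{r+2}$.

If $\rho\ge r\log n$, apply Lemma 1 to the two functions of Example 1, which lie in $\mathcal H_{n,1}$. This gives the lower bound $2^{\rho-1}\ge n^r/2$. If $W\ge n^{r+2}$, Theorem 9 at budget $\rho^*+r$ gives the lower bound $n^{r-2-o(1)}$. Since $r$ is arbitrary, no polynomial bound holds. ∎

### 5.2 Other classes and a conjecture

Theorem 4 applies beyond single halfspaces. For fixed $s$, intersections of $s$ halfspaces have VC dimension $O(n)$, and the disagreement set of two of them is determined by $2s$ halfspaces. The bound of Blumer et al. (1989) for consistent learners and Theorem 4 therefore give polynomial sample complexity at fixed $\varepsilon$ when $\rho\le\log_3\log n+O(1)$. The class contains $\mathcal H_n$, so part 1 of Corollary 10 holds for it too.

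Our lower bounds also apply to polynomial threshold functions. We expect an upper bound of the same shape, but do not prove it here.

**Conjecture 1.** *For each $d$ there is a constant $K_d$ such that the disagreement set $A$ of any two degree-$d$ polynomial threshold functions satisfies $\mu(A^{+\rho})\le K_d\,\mu(A)^{1/K_d^\rho}$ for all $\rho$ and $n$.*

## 6 Log-Lipschitz distributions

A distribution $\mathcal D$ is *$\alpha$-log-Lipschitz* if $\mathcal D(x)\le\alpha\mathcal D(x')$ whenever $x$ and $x'$ differ in one bit. For conjunctions and decision lists, these distributions have the same robustness threshold as the uniform distribution. For halfspaces they do not. A log-Lipschitz distribution can concentrate near a hyperplane, so (5) fails, and already the first flip costs a factor of $n$.

**Theorem 13.** *For every $\alpha>1$ there are $c_\alpha,\varepsilon_\alpha>0$ such that the following holds. If $1\le\rho\le\sqrt{n/20}$ and $1/n\le\varepsilon\le\varepsilon_\alpha$, then*
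$$c_\alpha\,\frac n\varepsilon\Big(\frac n{20\rho^2}\Big)^\rho\ \le\ \sup_{\mathcal D}\ \mathcal M^{\mathcal D}_\varepsilon(\mathcal H_n,\rho)\ \le\ C\,\frac n\varepsilon\,\alpha^\rho V_\rho,$$
*where the supremum is over $\alpha$-log-Lipschitz distributions. The SVM attains the upper bound without knowing $\mathcal D$.*

For fixed $\alpha$ and $\rho$, both sides are of order $n^{\rho+1}/\varepsilon$. So only bounded budgets allow polynomial sample complexity, even at constant error. The proof tilts the uniform distribution toward a slice of the digit form, and is given in Appendix B.

## References

- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.
- O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
- I. Diakonikolas and R. Servedio. Improved approximation of linear threshold functions. *CCC*, 2009.
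- D. Diochnos, S. Mahloujifar and M. Mahmoody. Adversarial risk and robustness: General definitions and implications for the uniform distribution. *NeurIPS*, 2018.
- D. Diochnos, S. Mahloujifar and M. Mahmoody. Lower bounds for adversarially robust PAC learning. arXiv:1906.05815, 2019.
- P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902, 1945.
- P. Gourdeau. *Sample Complexity of Robust Learning against Evasion Attacks*. DPhil thesis, University of Oxford, 2023.
- P. Gourdeau, V. Kanade, M. Kwiatkowska and J. Worrell. On the hardness of robust classification. *Journal of Machine Learning Research*, 22, 2021.
- P. Gourdeau, V. Kanade, M. Kwiatkowska and J. Worrell. Sample complexity bounds for robustly learning decision lists against evasion attacks. *IJCAI*, 2022a.
- P. Gourdeau, V. Kanade, M. Kwiatkowska and J. Worrell. When are local queries useful for robust learning? *NeurIPS*, 2022b.
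- S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- S. Lovett, K. Wu and J. Zhang. Decision list compression by mild random restrictions. *Journal of the ACM*, 68(6), 2021.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- O. Montasser, S. Hanneke and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.
- A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- R. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16(2):180–209, 2007.

## Appendix A: Proof of Lemma 2

Write an input as $(x,y)\in\{0,1\}^m\times\{0,1\}^{n-m}$. Let $q$ be the largest odd integer at most $n-m$, so that $q\ge n/2-1$ and $q+1\le n$. For $\sigma\in\{\pm1\}^q$, define
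$$g_\sigma(y)=\mathbf 1\Big[\sum_{i\le q}\sigma_i(2y_i-1)\ge0\Big],$$
$$f_\sigma(x,y)=\mathbf 1\Big[(q+1)(L(x)-t)+\sum_{i\le q}\sigma_i(2y_i-1)\ge0\Big].$$
If the coefficients of $L$ have magnitude at most $W$, then $f_\sigma\in\mathcal H_{n,nW}$.

When $x\notin Z$, the value $f_\sigma(x,y)$ does not depend on $\sigma$. When $x\in Z$, it equals $g_\sigma(y)$. The adversary can move any $x\in Z^{+\rho}$ into $Z$ without changing $y$. Hence
$$d_\rho(f_\sigma,f_{\sigma'})\ge\nu(Z^{+\rho})\,\mu(g_\sigma\ne g_{\sigma'}). \tag{9}$$

**A packing.** Suppose $\sigma$ and $\sigma'$ differ in $h$ positions. Then $\mu(g_\sigma\ne g_{\sigma'})$ equals
$$\psi(h):=\Pr\big[|Y|>|X|\big],$$
where $X$ and $Y$ are independent sums of $q-h$ and $h$ uniform signs respectively. Since $q$ is odd, $|X|\ne|Y|$ always.

If $h>q/2$, write $Y=Y_1+Y_2$, where $Y_1$ has $q-h$ terms. Then $|Y_1|\ge|X|$ with probability at least $1/2$. Given $X$ and $Y_1$, the symmetry of $Y_2$ gives $|Y|\ge|Y_1|$ with probability at least $1/2$. So $\psi(h)\ge1/4$.

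If $q/4\le h\le q/2$, then $q/2<2h\le q$, because $q$ is odd. The triangle inequality gives $\psi(2h)\le2\psi(h)$, so $\psi(h)\ge1/8$.

By Hoeffding's inequality, a Hamming ball of radius $q/4$ contains at most an $e^{-q/8}$ fraction of $\{\pm1\}^q$. A greedy choice therefore gives a set $\Sigma$ of at least $e^{q/8}$ sign vectors at pairwise distance at least $q/4$. By (9), $d_\rho(f_\sigma,f_{\sigma'})>2\varepsilon$ for distinct $\sigma,\sigma'\in\Sigma$. So any predictor has robust risk at most $\varepsilon$ against at most one of these targets.

**Counting outputs.** Suppose a learner succeeds with $N$ examples, and draw $\sigma$ uniformly from $\Sigma$. Condition on the unlabeled sample and the learner's randomness, and let $J$ be the number of sample points with $x\in Z$.

At most $2^J$ label sequences can occur, so the conditional probability of success is at most $2^J/|\Sigma|$. Since $\mathbb E\,2^J\le(1+p)^N\le e^{pN}$, we obtain $3/4\le e^{pN-q/8}$. Hence
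$$pN\ge\frac n{16}-\frac12.$$

The targets $f_\sigma$ and $f_{-\sigma}$ disagree exactly when $x\in Z$. By (9), Lemma 1 applies to them and gives
$$pN\ge\frac14\log\frac1\delta\ge\frac12.$$
Together, these bounds yield $n\le32pN$ and $\log(1/\delta)\le4pN$. ∎

## Appendix B: Proof of Theorem 13

**Upper bound.** If $\mathcal D$ is $\alpha$-log-Lipschitz and $|S|\le\rho$, then $\mathcal D(x)\le\alpha^\rho\mathcal D(x\oplus S)$ for every $x$. Thus $\mathcal D(A^{+\rho})\le\alpha^\rho V_\rho\mathcal D(A)$ for every set $A$. Apply the SVM guarantee of Section 3.3 with $\eta=\varepsilon/(\alpha^\rho V_\rho)$.

**Tilting toward a slice.** Let $L_0$ be the digit form with all radices equal to $B=\lfloor n/(10\rho^2)\rfloor\ge2$. Then $R=B^\rho\ge(n/(20\rho^2))^\rho$, and $L_0$ uses at most $2\rho^2B\le n/5$ coordinates. For $t\in\mathbb Z$, define
$$Z_t=\{L_0=t\},\qquad\varphi_t(x)=\alpha^{-|L_0(x)-t|/R},$$
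$$Y_t=\mathbb E_\mu\varphi_t,\qquad G_t=\mathbb E_\mu\big[\varphi_t\mathbf 1_{Z_t^{+\rho}}\big],\qquad\nu_t=\varphi_t\,\mu/Y_t.$$
One flip changes $L_0$ by less than $R$, so $\nu_t$ is $\alpha$-log-Lipschitz.

We choose $t$ by averaging. First, $\sum_t\mu(Z_t)=1$. Second,
$$\sum_tY_t=\sum_{u\in\mathbb Z}\alpha^{-|u|/R}\le R\Big(1+\frac2{\ln\alpha}\Big).$$
Third, if $u\in\{0,\dots,R-1\}$ is available at $x$ and $t=L_0(x)+u$, then $x\in Z_t^{+\rho}$ and $\varphi_t(x)\ge1/\alpha$. By (2), this gives $\sum_tG_t\ge R/(2\alpha)$.

Put $\gamma=1/\big(4\alpha(1+2/\ln\alpha)\big)$. The three estimates show that
$$\sum_t\Big(G_t-\frac R{4\alpha}\mu(Z_t)-\gamma Y_t\Big)\ge0.$$
Fix a $t$ whose summand is nonnegative. Dividing that summand by $Y_t$, and using $\varphi_t=1$ on $Z_t$, we get
$$1\ge\nu_t(Z_t^{+\rho})\ge\frac R{4\alpha}\nu_t(Z_t)+\gamma.$$
Hence $\nu_t(Z_t^{+\rho})\ge\gamma$ and $\nu_t(Z_t)\le4\alpha/R$.

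**Scaling to error $\varepsilon$.** Set $\varepsilon_\alpha=\gamma/(256\alpha)$. Let $h$ be the largest integer with $2^{-h}\gamma>16\varepsilon$. Then $h\ge0$ and $2^{-h}\le32\varepsilon/\gamma$. Also $h\le\log n\le n/4$, because $\varepsilon\ge1/n$ and $n\ge20$.

Add $h$ independent uniform coordinates, each with an integer coefficient larger than $\max_x|L_0(x)-t|$. The slice of the new form at level $t$ is $Z=Z_t\times\{0^h\}$, and it uses at most $n/2$ coordinates. Under the resulting product distribution $\nu$,
$$\nu(Z^{+\rho})\ge2^{-h}\gamma>16\varepsilon,\qquad\nu(Z)\le p:=\frac{128\,\alpha\varepsilon}{\gamma R}\le\frac12.$$
Taking a product with a uniform distribution preserves the $\alpha$-log-Lipschitz property. Lemma 2 therefore gives an $\alpha$-log-Lipschitz distribution $\mathcal D$ with
$$\mathcal M^{\mathcal D}_\varepsilon(\mathcal H_n,\rho)\ge\frac n{36p}\ge c_\alpha\,\frac n\varepsilon\Big(\frac n{20\rho^2}\Big)^\rho.\qquad∎$$
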